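# Second-order minimax estimation of a constrained Poisson vector via two information inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Independent Poisson counts have a mean vector in $mT$, where $T$ is a bounded domain in $\mathbb R^p_+$, and the loss is $\sum\sigma_i^{-1}(d_i-\sigma_i)^2$. Johnstone and MacGibbon (1993) obtained the expansion $p-m^{-1}\lambda(\Omega)+o(m^{-1})$ of the minimax risk, and the limit of the least favorable priors, from the Dirichlet problem on the polydisc transform $\Omega\subset\mathbb R^{2p}$ of $T$. We give a short proof based on two applications of the Cauchy–Schwarz inequality and on Rellich's theorem. The expansion holds for every bounded domain once $\lambda(\Omega)$ is replaced by the eigenvalue $\lambda(\bar\Omega)$ of the closure. For stable $\Omega$, in particular for smooth domains with or without corners, the original statement follows in full. An example shows that its printed boundary hypothesis is not sufficient by itself.

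*Key words:* Second-order minimax, least favorable prior, polydisc transform, Dirichlet integral, stable domain.

*Classification A.M.S.:* 62 C 20, 62 F 12.

**RÉSUMÉ.** – Nous démontrons brièvement le développement au second ordre du risque minimax pour un vecteur de Poisson dont la moyenne appartient à un domaine borné dilaté. La constante est la valeur propre principale de l'adhérence de la transformée polydisque. Lorsque cette transformée est stable, on retrouve le théorème de Johnstone et MacGibbon, y compris la convergence des lois les moins favorables.

## 1. INTRODUCTION

We observe independent counts $X_i\sim\text{Poisson}(\sigma_i)$, $1\le i\le p$, and estimate $\sigma$ with loss $\sum_i\sigma_i^{-1}(d_i-\sigma_i)^2$. The estimator $X$ has constant risk $p$. If $\sigma$ is known to lie in $mT$, with $T$ bounded, the minimax risk $\rho(mT)$ is smaller, and the question is by how much when $m$ is large.

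For a Gaussian mean the answer is a Dirichlet eigenvalue, as shown by Levit (1980), Berkhin and Levit (1980) and Bickel (1981). Brown (1979) observed that the Poisson problem behaves like a Gaussian one in twice the dimension. Johnstone and MacGibbon (1992) expressed this through the polydisc transform
$$\tau(\omega)=(|z_1|^2,\dots,|z_p|^2),\qquad \omega=(z_1,\dots,z_p)\in(\mathbb R^2)^p,\qquad \Omega=\tau^{-1}(T),$$
and proved that $\rho(T)\ge p^2/(p+\lambda(\Omega))$, where $\lambda(\Omega)$ is the principal Dirichlet eigenvalue. The main result (Theorem 5) of their 1993 paper, cited below as JM, asserts that
$$\rho(mT)=p-m^{-1}\lambda(\Omega)+o(m^{-1}),\tag{1}$$
and that the rescaled least favorable priors converge to the law determined by the squared eigenfunction.

Their proof, the only one known to us, passes to the limit in a sequence of discrete information functionals. It needs dual representations of these functionals, an absolute continuity theorem, a semicontinuity theorem, and a continuity theorem that rests on large deviations and on boundary estimates for the eigenfunction. A more recent treatment of a different discrete model pairs an explicit estimator with a van Trees bound (Sudijono, Dobriban and Tchetgen Tchetgen, 2026). That method gives a risk expansion, but does not by itself identify the limit of the exact least favorable priors.

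This paper has three aims.

(1) To replace the limit theory by two inequalities, valid for each fixed $m$, which place the discrete information between two ordinary Dirichlet integrals. The expansion and the limit of the priors then come from a single compactness argument.

(2) To settle the role of the boundary. For every bounded domain, (1) holds with the eigenvalue $\lambda(\bar\Omega)$ defined in Section 2. The two eigenvalues agree for stable $\Omega$, a class that includes the smooth and cornered domains of JM. They can differ under the hypothesis printed in JM, so that hypothesis has to be corrected.

(3) To verify briefly that the estimator of JM, Theorem 6, is second-order minimax for smooth $T$. With one constant adjusted, this holds for every bounded domain.

Section 2 treats the Dirichlet problem. Section 3 states the results and deduces the main one from the two lemmas of Section 4. Section 5 contains the example and the analysis of the estimator, neither of which is needed for the main theorem.

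**HEURISTICS.** – In the Gaussian problem, Brown's (1971) identity expresses the Bayes risk through the Dirichlet integral of the square root of the marginal density. That square root is a trial function for the eigenvalue problem. The Poisson marginal lives on a lattice, so we first move it to $\mathbb R^{2p}$. Given $X$, draw a point $W$ with uniform angles and with $\tau_i(W)\sim\text{Gamma}(X_i+1)$, all independent. The Poisson mixture formula for the noncentral $\chi^2$ law shows that $\tau(W)$ is distributed as $\tau(\theta+Z)$, where $\tau(\theta)=\sigma$ and $Z\sim N_{2p}(0,\frac12I)$. Up to rotations, the Gaussian observation is therefore a randomization of the Poisson one. Information should decrease at both steps of $\theta\to X\to W$, and Lemma 7 says that it does.

The density of $W$ is the Husimi function of quantum optics. Guha, Shapiro and García-Patrón (2016) used it to pass from discrete to continuous laws, and Johnson and Guha (2017) showed that this passage decreases relative entropy. Our two-sided bound has the pattern of the inequalities of Berezin (1972) and Lieb (1973). The comparison of a least favorable prior with a trial prior, followed by compactness, is the plan of Bickel (1981) and JM. What we add is the use of the density of $W$ as the trial function.

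**Notation.** – Write $p_\sigma(x)=\prod_i e^{-\sigma_i}\sigma_i^{x_i}/x_i!$, and let $e_i$ be the $i$-th unit vector. The gradient in $\omega$ is $D$, and $D_i$, $\Delta_i$ are the gradient and Laplacian in the plane of $z_i$. Put $\mathcal E(u)=\int|Du|^2$ and $\|u\|^2=\int u^2$. A function of $\omega$ is *invariant* if it depends only on $\tau(\omega)$. The open $\eta$-neighborhood of $T$ in $\mathbb R^p_+$ is $T^\eta$, and the open $\varepsilon$-neighborhood of $\Omega$ is $\Omega^\varepsilon$.

**Definitions.** – (i) Throughout, $T$ is a *bounded domain*: a nonempty, bounded, connected, relatively open subset of $\mathbb R^p_+=[0,\infty)^p$. Polar coordinates show that $\Omega$ is bounded, open and connected, that $\bar\Omega=\tau^{-1}(\bar T)$, and that $\tau$ carries Lebesgue measure to $\pi^p$ times Lebesgue measure.

(ii) As in JM, an index $i$ is *critical* if $\bar T$ meets $\{\tau_i=0\}$, and estimators must satisfy $\delta_i(x)=0$ whenever $i$ is critical and $x_i=0$. (The remark in Section 5 shows that the expansion does not depend on this restriction.) The risk $R(\delta,\sigma)$ is extended to the faces by continuity of each term of its series. We set
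$$\rho(mT)=\inf_\delta\sup_{\sigma\in mT}R(\delta,\sigma),\qquad r(P)=\inf_\delta\int R(\delta,\sigma)\,P(d\sigma).$$

(iii) Projection onto a cube $[0,M]^p\supset m\bar T$ reduces the loss, so only estimators with values in that cube need be considered. These form a compact convex set in the product topology. On this set $R$ is convex in $\delta$ and jointly continuous in $(\delta,\sigma)$. The minimax theorem for continuous convex-concave functions on compact convex sets (Sion, 1958) gives
$$\rho(mT)=\max\{r(P):P\text{ a probability measure on }m\bar T\}.$$
A maximizing $P$ is *least favorable*.

## 2. THE DIRICHLET PROBLEM AND THE BOUNDARY

A zero boundary condition can be imposed from inside or from outside. Let
$$H=W_0^{1,2}(\Omega)\ \subset\ \bar H=\{u\in W^{1,2}(\mathbb R^{2p}):u=0\text{ a.e. outside }\bar\Omega\}.$$
Let $\lambda(\Omega)$ and $\lambda(\bar\Omega)$ be the infima of $\mathcal E(u)$ subject to $\|u\|=1$, over $H$ and $\bar H$ respectively. Thus $\lambda(\bar\Omega)\le\lambda(\Omega)$.

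We use Rellich's theorem in the following form: a bounded sequence in $W^{1,2}(\mathbb R^{2p})$ has a subsequence that converges weakly, and in $L^2$ on every bounded set. In particular both infima are attained. They are positive, since a compactly supported function with zero gradient vanishes.

**LEMMA 1.** – *Suppose that $\|v_n\|=1$, that $\mathcal E(v_n)$ is bounded, and that $\int_{\tau^{-1}(T^\eta)}v_n^2\to1$ for every $\eta>0$. Then a subsequence converges in $L^2(\mathbb R^{2p})$ to some $v\in\bar H$, and along it*
$$\lambda(\bar\Omega)\le\mathcal E(v)\le\liminf\mathcal E(v_n).$$

*Proof.* – Let $v$ be a limit provided by Rellich's theorem. Then $\|v\|\le1$, while $v^2$ has integral $1$ over each of the bounded sets $\tau^{-1}(T^\eta)$. These sets decrease to $\bar\Omega$, so $v\in\bar H$ and $\|v\|=1$. Weak convergence together with convergence of norms gives convergence in $L^2$. Finally, $\mathcal E$ is weakly lower semicontinuous. ∎

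Call $\Omega$ *stable* if $\bar H=H$. The notion goes back to Keldysh (1941); see Arendt and Daners (2008). The next lemma is classical, and we include the usual proof.

**LEMMA 2.** – (i) *$\lambda(\Omega)$ is the smallest eigenvalue of $-\Delta$ in $H$. Its eigenspace is spanned by an invariant function $u_\Omega$, positive on $\Omega$, with $\|u_\Omega\|=1$.*

(ii) *Suppose that*
$$\Omega\text{ is stable,}\quad\text{or}\quad\partial\Omega\text{ has measure zero and }\lambda(\bar\Omega)=\lambda(\Omega).\tag{S}$$
*Then $\pm u_\Omega$ are the only minimizers for $\lambda(\bar\Omega)$.*

*Proof.* – Let $V=H$, or let $V=\bar H$ if $\partial\Omega$ has measure zero. In either case a member of $V$ that vanishes on $\Omega$ is zero. Let $\mu$ be the corresponding minimum, and let $N$ be the null space of the nonnegative quadratic form $\mathcal E(u)-\mu\|u\|^2$ on $V$.

Members of $N$ solve $-\Delta u=\mu u$ in $\Omega$, and so are smooth there. If $u\in N$, then $|u|\in N$. Hence $|u|$ is nonnegative and superharmonic on the connected set $\Omega$, and is either identically zero or everywhere positive. Evaluation at a point of $\Omega$ is therefore injective on $N$, and $N$ is spanned by one positive function. By uniqueness, this function is unchanged by rotations of each $z_i$.

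An eigenfunction in $H$ with eigenvalue $\kappa$ has $\mathcal E(u)=\kappa\|u\|^2$, so $\kappa\ge\lambda(\Omega)$. This proves (i). Under (S), the space $N$ for $V=\bar H$ is one-dimensional and contains $u_\Omega$, which proves (ii). ∎

**Boundary assumptions.** – JM give two concrete sufficient conditions for their theorem. The first is that $\Omega$ be of class $C^{2,\alpha}$, possibly with non-zero corners. This means that near each boundary point $\Omega$ is $\{y_1>0,\dots,y_j>0\}$ in suitable $C^{2,\alpha}$ coordinates. Such a domain is stable. Indeed, split $u\in\bar H$ by a partition of unity and translate each boundary piece by $t(1,\dots,1)$ in its chart. The result has compact support in $\Omega$, and tends to $u$ in $W^{1,2}$ as $t\downarrow0$. The second involves a condition of Dancer (1988), which for a boundary of measure zero is stability itself.

The formal hypothesis in JM is weaker. Besides $T=\operatorname{int}\bar T$, it asks only for $C^{2,\alpha}$ domains $\Omega_n\uparrow\Omega$ with $\lambda(\Omega_n)\downarrow\lambda(\Omega)$. Any exhaustion by smooth domains has this property, because $C_0^\infty(\Omega)$ is dense in $H$. Consequently the following example, proved in Section 5, satisfies their hypothesis.

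**PROPOSITION 3.** – *There is a bounded domain $T\subset(0,\infty)^2$, with $T=\operatorname{int}\bar T$ and with boundary of measure zero, for which $\lambda(\bar\Omega)<\lambda(\Omega)$.*

## 3. MAIN ASYMPTOTIC RESULTS

Let $P_m$ be least favorable on $m\bar T$, and let $F_m$ be the law of $\sigma/m$ under $P_m$. By Lemma 2, the formula $f_0(\tau(\omega))=\pi^pu_\Omega^2(\omega)$ defines a probability density on $T$.

**THEOREM 4.** – *Let $T$ be a bounded domain in $\mathbb R^p_+$, and let $m\to\infty$.*

(i) $\rho(mT)=p-m^{-1}\lambda(\bar\Omega)+o(m^{-1})$.

(ii) *Every weak limit point of $F_m$ is the law of $\tau(\omega)$ under $v^2(\omega)\,d\omega$, for some invariant minimizer $v\ge0$ for $\lambda(\bar\Omega)$.*

(iii) *If* (S) *holds, then* (1) *holds and $F_m$ converges weakly to $f_0(\tau)\,d\tau$. If $\lambda(\bar\Omega)<\lambda(\Omega)$, both conclusions are false.*

Part (iii) and Lemma 2(i) give all three assertions of JM, Theorem 5. (The normalizing constant $\pi^p$ appears there as $\pi^{-p}$.) Among domains whose boundary has measure zero, they prove that theorem in every case in which it is true.

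By Proposition 3, it is not true in every case. The gap in the original argument is that a limiting prior is known only to live on $\bar T$, whereas $u_\Omega$ is known to be optimal only in $H$. If $\Omega$ is unstable, has a boundary of positive measure, and satisfies $\lambda(\bar\Omega)=\lambda(\Omega)$, then (1) still holds, but about the priors we assert only (ii).

We turn to estimators. Fix $0<\beta<1/2$, and put $\eta=m^{-\beta}$ and $\varepsilon=A\eta^{1/2}$. Here $A>0$ is any constant such that
$$\tau^{-1}(T^\eta)\subset\Omega^\varepsilon\quad\text{for all large }m.\tag{2}$$
Define $f_m(\tau(\omega))=u^2_{\Omega^{2\varepsilon}}(\omega)$ and $h_i(\tau)=\tau_i\,\partial\log f_m/\partial\tau_i$.

**THEOREM 5.** – *For every bounded domain $T$, the estimator*
$$\delta_m(x)=x+h(x/m)\,1\{x/m\in T^\eta\}$$
*has risk $p-m^{-1}\lambda(\bar\Omega)+o(m^{-1})$ uniformly on $m\bar T$, and is therefore second-order minimax. Condition* (2) *always holds with $A=p^{1/4}$. It holds with $A=1$ if $T$ is of class $C^{2,\alpha}$ in the sense of JM.*

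The last case contains Theorem 6 of JM, where $\beta<\alpha/2$ is assumed.

*Proof of Theorem 4.* – Section 4 attaches to each prior $P$ a number $K(P)$ and an invariant probability density $w_P^2$ on $\mathbb R^{2p}$. Put
$$v_m(\omega)=m^{p/2}w_{P_m}(m^{1/2}\omega),$$
so that $\|v_m\|=1$ and $\mathcal E(v_m)=m\,\mathcal E(w_{P_m})$.

For comparison, take a minimizer $u$ for $\lambda(\bar\Omega)$. The function $u_m(\omega)=m^{-p/2}u(m^{-1/2}\omega)$ has norm $1$, and $\mathcal E(u_m)=\lambda(\bar\Omega)/m$. The law $Q_m$ of $\tau(\omega)$ under $u_m^2\,d\omega$ is a prior on $m\bar T$, so $r(Q_m)\le r(P_m)=\rho(mT)$. Lemmas 6 and 7(i), (ii) now give
$$\mathcal E(v_m)\le mK(P_m)=m[p-\rho(mT)]+o(1)\le mK(Q_m)+o(1)\le\lambda(\bar\Omega)+o(1).\tag{3}$$

By Lemma 7(iii), there are random variables $t_m\sim F_m$ and $\omega_m\sim v_m^2\,d\omega$ with
$$E|\tau(\omega_m)-t_m|^2=O(m^{-1}).\tag{4}$$
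Since $t_m\in\bar T$, Lemma 1 applies to $v_m$ along any sequence $m\to\infty$. Along a subsequence, $v_m\to v\in\bar H$ in $L^2$, and
$$\lambda(\bar\Omega)\le\mathcal E(v)\le\liminf\mathcal E(v_m).$$
Comparison with (3) shows that $v$ is a minimizer, and that $m[p-\rho(mT)]\to\lambda(\bar\Omega)$ along this subsequence. The original sequence was arbitrary, so (i) follows.

Along the same subsequence $v_m^2\to v^2$ in $L^1$. By (4), $F_m$ then converges weakly to the law of $\tau(\omega)$ under $v^2\,d\omega$. Like each $v_m$, the limit $v$ is nonnegative and invariant. This proves (ii).

Under (S), Lemma 2 forces $v=u_\Omega$, which gives the first half of (iii). Conversely, (1) and (i) together imply $\lambda(\bar\Omega)=\lambda(\Omega)$. So does convergence of $F_m$ to $f_0\,d\tau$: an invariant density is determined by its image under $\tau$, and hence $v=u_\Omega$. ∎

## 4. INFORMATION INEQUALITIES FOR PRIORS

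For a compactly supported prior $P$, let $q(x)=\int p_\sigma(x)P(d\sigma)$ be the marginal law of $X$. Put $\nabla_iq(x)=q(x+e_i)-q(x)$ and
$$K(P)=\sum_i\sum_{x\in\mathbb Z_+^p}(x_i+1)\frac{(\nabla_iq(x))^2}{q(x)}.$$
If $q(x)=0$, then $q(x+e_i)=0$, and such terms are read as zero here and below.

### 4.1. The Bayes risk

The following is the Poisson form of Brown's identity (compare JM, Lemma 10).

**LEMMA 6.** – *There is $c=c(T)>0$ such that $r(P)=p-K(P)+O(me^{-cm})$, uniformly over priors on $m\bar T$.*

*Proof.* – If $i$ is not critical, then $cm\le\sigma_i\le Cm$ on $m\bar T$. Resetting $\delta_i(x)$ to $0$ on $\{x_i=0\}$ then raises the risk by at most $\sigma_ie^{-\sigma_i}=O(me^{-cm})$. It is thus enough to minimize over bounded estimators $\delta(x)=x+g(x)$ such that $g_i=0$ on $\{x_i=0\}$ for every $i$.

Expand the square in the loss, and use $\sigma_ip_\sigma(x)=(x_i+1)p_\sigma(x+e_i)$. This gives the familiar unbiased estimate of risk, valid for such $g$ of at most linear growth:
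$$R(\delta,\sigma)=p+E_\sigma\mathbf D(X),\qquad \mathbf D(x)=\sum_i\Big\{2[g_i(x+e_i)-g_i(x)]+\frac{g_i^2(x+e_i)}{x_i+1}\Big\}.\tag{5}$$
Integrate against $P$ and sum by parts:
$$\int R\,dP=p+\sum_i\sum_x\Big\{\frac{q(x)}{x_i+1}\,g_i^2(x+e_i)-2\nabla_iq(x)\,g_i(x+e_i)\Big\}.$$
Each term is smallest at $g_i(x+e_i)=(x_i+1)\nabla_iq(x)/q(x)$. This choice is allowed, since it makes $\delta_i(x+e_i)=E(\sigma_i\mid X=x)$, which is bounded. The minimum value is $p-K(P)$. ∎

### 4.2. Comparison with Dirichlet integrals

Put $k_x(\omega)=p_{\tau(\omega)}(x)$, with $k_x=0$ if a coordinate of $x$ is negative. Directly from the formula for $p_\sigma$,
$$\sum_xk_x=1,\qquad\int k_x\,d\omega=\pi^p,\qquad|z_i|^2k_x=(x_i+1)k_{x+e_i},\qquad D_ik_x=2z_i(k_{x-e_i}-k_x).\tag{6}$$
Define $w_P\ge0$ by
$$w_P^2=\pi^{-p}\sum_xq(x)k_x.$$
This is an invariant probability density. It is positive because $q(0)>0$. It is smooth, and may be differentiated term by term, because $\sum_xq(x)\prod_i\tau_i^{x_i}/x_i!$ is entire.

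**LEMMA 7.** – *Let $P$ have compact support.*

(i) $\mathcal E(w_P)\le K(P)$.

(ii) *Suppose that $P$ is the law of $\tau(\omega)$ under $u^2\,d\omega$, where $u\in W^{1,2}(\mathbb R^{2p})$ has compact support and $\|u\|=1$. Then $K(P)\le\mathcal E(u)$.*

(iii) *There are random variables $\sigma\sim P$ and $W\sim w_P^2\,d\omega$ with $E|\tau(W)-\sigma|^2=2\sum_i(E\sigma_i+1)$.*

*Proof.* – (i) Write $w=w_P$. The last identity in (6) and a shift of index give
$$w\,D_iw=\pi^{-p}z_i\sum_x\nabla_iq(x)\,k_x.$$
By the Cauchy–Schwarz inequality and (6),
$$|D_iw|^2\le\pi^{-p}\sum_x\frac{(\nabla_iq(x))^2}{q(x)}\,|z_i|^2k_x=\pi^{-p}\sum_x(x_i+1)\frac{(\nabla_iq(x))^2}{q(x)}\,k_{x+e_i}.$$
Integrate over $\omega$ and sum over $i$.

(ii) Now $q(x)=\int k_xu^2$. By (6), the divergence of $z_ik_x$ in the plane of $z_i$ is $2(x_i+1)(k_x-k_{x+e_i})$. Integration by parts therefore gives
$$(x_i+1)\nabla_iq(x)=\int k_x\,u\;z_i\cdot D_iu.$$
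By the Cauchy–Schwarz inequality and (6),
$$(x_i+1)^2(\nabla_iq(x))^2\le q(x)\int|z_i|^2k_x|D_iu|^2=(x_i+1)\,q(x)\int k_{x+e_i}|D_iu|^2.$$
Divide by $(x_i+1)q(x)$ and sum over $x$ and $i$, using $\sum_xk_{x+e_i}\le1$.

(iii) Draw $\sigma$ from $P$, then $X$ from $p_\sigma$, and then $W$ from the density $\pi^{-p}k_X$. The marginal density of $W$ is $w_P^2$. Given $(\sigma,X)$, the variable $\tau_i(W)$ is Gamma with mean and variance $X_i+1$. Hence
$$E[(\tau_i(W)-\sigma_i)^2\mid\sigma]=E_\sigma[(X_i+1)+(X_i+1-\sigma_i)^2]=2(\sigma_i+1).\qquad∎$$

Part (ii) is close to a step in the proof of Theorem 16 of JM. Part (i) does the work of their duality and semicontinuity theory. The proof of Theorem 4 is now complete.

## 5. REMAINING PROOFS

For $0<s<1$ and $t\in\mathbb R^2$, let
$$\phi_s(t)=\min\{1,\ \log_+(s/|t|)/\log(1/s)\}.$$
This function equals $1$ for $|t|\le s^2$ and $0$ for $|t|\ge s$. Its Dirichlet integral is $2\pi/\log(1/s)$, so $\phi_s\to0$ in $W^{1,2}(\mathbb R^2)$ as $s\to0$.

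*Remark.* – Theorem 4(i) remains true if the infimum in $\rho$ is taken over all estimators. Only the lower bound needs proof. Truncate a nonnegative minimizer for $\lambda(\bar\Omega)$ at a large height, multiply by $\prod_i(1-\phi_s(z_i))$ with $s$ small, and normalize. This gives $u\in\bar H$ with $\mathcal E(u)$ as close to $\lambda(\bar\Omega)$ as we wish. Under the corresponding priors $Q_m$, every $\sigma_i$ is at least $s^4m$. The proof of Lemma 6 then applies to unrestricted estimators. With Lemma 7(ii), it bounds their Bayes risk below by $p-m^{-1}\mathcal E(u)-o(m^{-1})$.

*Proof of Proposition 3.* – We use a standard device from potential theory: a slit on which very small holes accumulate. Let $G=(1,4)^2$ and $L=[2,3]\times\{2\}$, and put $\lambda_1=\lambda(\tau^{-1}(G\setminus L))$.

First, $\lambda(\tau^{-1}G)<\lambda_1$. Otherwise Lemma 2 would show that the two domains have the same eigenfunction. That function would be continuous and positive on the hypersurface $\tau^{-1}L$, and would also have zero trace there. We may therefore fix $u\in C_0^\infty(\tau^{-1}G)$ with $\mathcal E(u)<\lambda_1\|u\|^2$.

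List as $a_1,a_2,\dots$ the points $(2+k/n,\,2+1/n)$ with $n\ge1$ and $0\le k\le n$. Their set of accumulation points is $L$. Given $\gamma>0$, choose $s_j$ so small that the closed discs of radius $s_j$ about the $a_j$ are disjoint and lie in $G\setminus L$, and that
$$u_j(\omega)=u(\omega)\,\phi_{s_j}(\tau(\omega)-a_j)$$
has $W^{1,2}$ norm below $\gamma2^{-j}$. This is possible because $\tau$ carries Lebesgue measure to a multiple of Lebesgue measure, and has bounded derivative on the support of $u$. For small $\gamma$, the function $\tilde u=u-\sum_ju_j$ still satisfies $\mathcal E(\tilde u)<\lambda_1\|\tilde u\|^2$.

Let $B_j$ be the closed disc of radius $s_j^2$ about $a_j$, and set $T=G\setminus(L\cup\bigcup_jB_j)$. The discs accumulate only on $L$, so $T$ is open. It is connected, since a path in $G\setminus L$ meets finitely many discs and can be led around them. Its boundary consists of $\partial G$, $L$ and the circles $\partial B_j$. This set has measure zero, and each of its points is a limit of points outside $\bar T$. Hence $T=\operatorname{int}\bar T$.

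Finally, $\tilde u\in\bar H$ and $T\subset G\setminus L$, so $\lambda(\bar\Omega)<\lambda_1\le\lambda(\Omega)$. ∎

*Proof of Theorem 5.* – We first check (2). If $\omega$ and $\omega'$ have the same angles, then
$$|\omega-\omega'|^2\le\sum_i|\tau_i(\omega)-\tau_i(\omega')|\le p^{1/2}|\tau(\omega)-\tau(\omega')|,$$
so $A=p^{1/4}$ always works.

If $T$ is of class $C^{2,\alpha}$, then near each point $\tau^0$ of its relative boundary it is $\{\tau\in\mathbb R^p_+:s(\tau)>0\}$. Here $s$ is a $C^{2,\alpha}$ function that forms part of a coordinate system together with those $\tau_i$ that vanish at $\tau^0$. Thus $\partial s/\partial\tau_j\ne0$ for some $j$ with $\tau^0_j>0$. A nearby point of $T^\eta$ can be moved into $T$ by changing $\tau_j$ by $O(\eta)$, and this moves $\omega$ by $O(\eta)$. By compactness of the boundary, (2) holds with $A=1$.

Now let $u=u_{\Omega^{2\varepsilon}}$, $\mu=\lambda(\Omega^{2\varepsilon})$ and $\psi=\log u$. Lemma 2 applies to $\Omega^{2\varepsilon}$, which is again the transform of a bounded domain. We have $\mu\le\lambda(\bar\Omega)$, because members of $\bar H$ have compact support in $\Omega^{2\varepsilon}$. Lemma 1, applied to the functions $u$, then shows that $\mu\to\lambda(\bar\Omega)$.

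A positive harmonic function $U$ on a ball of radius $\varepsilon$ satisfies $|D^kU|\le C_k\varepsilon^{-k}U$ at the center (Evans, 2010, §2.2.3, with the mean value property). Apply this to $u(\omega)e^{t\sqrt\mu}$ on $\Omega^{2\varepsilon}\times\mathbb R$. It follows that
$$|D^k\psi|\le C\varepsilon^{-k}\quad\text{on }\Omega^\varepsilon,\qquad1\le k\le4.\tag{7}$$

Regard the invariant functions $a_i=\Delta_i\psi$ and $b_i=|D_i\psi|^2$ as functions of $\tau$. With $r=|z_i|$ we have $h_i=r\psi_r$, and so
$$2\,\frac{\partial h_i}{\partial\tau_i}=a_i,\qquad h_i^2=\tau_ib_i,\qquad\sum_i(a_i+b_i)=\frac{\Delta u}{u}=-\mu.\tag{8}$$
Any smooth invariant function $f$ satisfies $2\,\partial f/\partial\tau_i=f_r/r=\Delta_if-f_{rr}$, which is bounded by the norm of its Hessian in $\omega$. Thus (2) and (7) give, on $T^\eta$,
$$|\partial a_i/\partial\tau_i|+|\partial b_i/\partial\tau_i|\le C\eta^{-2},\qquad|h_i|\le C\eta^{-1/2}.$$

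We apply (5) to $\delta_m$. Let $\sigma\in m\bar T$ and $Y=X/m$. Suppose that $|Y-\sigma/m|<\eta/2$ and that $m$ is large. Then each segment from $Y$ to $Y+e_i/m$ lies in $T^\eta$. By (8) and the mean value theorem,
$$m\mathbf D(X)=\sum_i\big\{2m[h_i(Y+e_i/m)-h_i(Y)]+b_i(Y+e_i/m)\big\}=-\mu+O(m^{2\beta-1}).$$
On the complementary event, $|m\mathbf D(X)|\le Cm^2$. The Poisson moment bound $E|Y-\sigma/m|^{2k}\le C_km^{-k}$ shows that this event has probability $O(m^{-k(1-2\beta)})$ for every $k$, uniformly in $\sigma$. Hence $m[R(\delta_m,\sigma)-p]\to-\lambda(\bar\Omega)$ uniformly on $m\bar T$. ∎
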